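\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rest}[2]{#1{\upharpoonright}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\rad}{rad}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\leT}{\le_{\mathrm{T}}}
\newcommand{\geT}{\ge_{\mathrm{T}}}
\newcommand{\eqT}{\equiv_{\mathrm{T}}}
\newcommand{\dimL}{\mathrm{dim}_{\mathrm{L}}}
\newcommand{\dimR}{\dim_{\mathrm{R}}}

\begin{document}

\begin{center}
{\Large\textbf{Equivalent characterizations of potential winning sets\\
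by partial randomness}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki's generalized halting probability $\Omega_V(T)$ is the sum of
$2^{-\abs{p}/T}$ over the halting programs $p$ of an optimal computer $V$.
We determine which sets of reals contain all rational translates of these
numbers whenever the computers have a sufficiently strong oracle.
For $T=1$ they are the sets of full Lebesgue measure.
We prove that for $0<T<1$ they are exactly the $T$-potential winning sets,
which are defined by a variant of Schmidt's game from Diophantine
approximation.
More generally, for $0<T<d$, an arbitrary subset of $\R^d$ is $T$-potential
winning if and only if, for every sufficiently strong oracle $A$, it contains
all points whose first $n$ digits have program-size complexity $Tn+O(1)$
relative to $A$.
We also obtain a point-to-set principle for the dimensions of the Ahlfors
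regular subsets of a Borel set.
For computable $T\in(0,1)$ the proof has two further consequences.
Relative to any oracle $A$, the number $\Omega_V(T)$ is Turing equivalent to
the jump of $A$, so it is degree invariant, unlike Chaitin's $\Omega$.
Without an oracle, every effectively closed set which contains $\Omega_V(T)$
has Hausdorff dimension strictly greater than $T$.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic randomness,
partial randomness,
Chaitin's $\Omega$ number,
Schmidt's game,
Ahlfors regular set,
point-to-set principle,
Turing jump
\end{quotation}

\section{Introduction}

A real number is \textit{recursively enumerable} (r.e.) if it can be
computably approximated from below.
The random r.e.~reals in $(0,1)$ are exactly the halting probabilities
$\Omega_V$ of optimal computers \cite{C75,CHKW01,KS01}.
Tadaki \cite{T08} extended this theorem to \textit{partial randomness}, with
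a parameter $T\in(0,1]$ and the numbers
\[
  \Omega_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T}
\]
in place of $\Omega_V$.
What kind of real number is $\Omega_V(T)$?
For $T=1$ there is a precise answer: it is a typical number in the sense of
Lebesgue measure.
Namely, a subset of $(0,1)$ has measure one if and only if it contains all the
numbers $\Omega_V$ relative to every sufficiently strong oracle
(see Section~\ref{previous}).
Oracles are needed in such a statement, since without them there are only
countably many computers.

In this paper we answer the question for $0<T<1$.
Since $\Omega_V(T)$ has compression rate $T$ when $T$ is computable, one might
expect Hausdorff measure or dimension to replace Lebesgue measure.
The right notion turns out to come from Diophantine approximation.
Schmidt \cite{Sch66} introduced a game whose winning sets may be null and
meager, although they have full dimension.
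Its variants include the absolute game of McMullen \cite{McM10} and the
\textit{potential game} \cite{FSU18,BHNS}, which has a real parameter.
Our main result, Theorem~\ref{main}, shows that this parameter is Tadaki's $T$:
\begin{quote}
Let $0<T<1$. A set $E\subset\R$ is $T$-potential winning if and only if,
relative to every sufficiently strong oracle, $E$ contains $q+\Omega_V(T)$ for
all rational $q$ and all optimal computers $V$.
\end{quote}
The set $E$ is arbitrary, and nothing is lost in the parameter.
The theorem also characterizes the $T$-potential winning subsets of $\R^d$,
for $0<T<d$, through the points of complexity $Tn+O(1)$.
It yields a point-to-set principle, in the sense of Lutz and Lutz \cite{LL18},
for the Ahlfors regular subsets of a Borel set.

The proof rests on two facts about a point whose complexity relative to an
oracle $A$ is $Tn+O(1)$, where $A$ computes $T$.
First, suppose that for each block length $k$ an $A$-computable rule offers
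$2^{Tk}$ guesses for each block of $k$ digits, given the earlier blocks.
Then for some $k$ all the guesses are wrong, although a block adds only
$Tk+O(1)$ bits of complexity.
Second, the point computes $A$.
The first fact implies that, for computable $T\in(0,1)$, no effectively closed
set of Hausdorff dimension at most $T$ contains $\Omega_V(T)$.
The second implies that, for such $T$, the relativization of $\Omega_V(T)$ to
$A$ has the Turing degree of $A'$.
In contrast, Downey, Hirschfeldt, Miller, and Nies \cite{DHMN05} showed that
the degree of the relativized $\Omega$ is not even determined by the degree
of~$A$.

Section~\ref{preliminaries} fixes the definitions, and Section~\ref{previous}
recalls the earlier work which we use or extend.
The main result is stated in Section~\ref{new}, where it is reduced to several
statements that are proved in Section~\ref{proofs}.
Section~\ref{omega} gives the consequences for $\Omega_V(T)$ just mentioned.
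Section~\ref{conclusion} raises two questions.

\section{Preliminaries}
\label{preliminaries}

\subsection{Basic notation}

We write $\N=\{0,1,2,\dotsc\}$ and $\N^+=\N\setminus\{0\}$.
Logarithms are to base two, $\#S$ is the size of a set $S$, and $\abs{\sigma}$
is the length of a word $\sigma$.

Fix $d\in\N^+$.
The space $\R^d$ carries the maximum norm, so the closed ball $\Ball(x,r)$ is
a cube.
Let $\Sigma=\{0,1\}^d$.
For $x\in\R^d$, let $\rest{x}{n}\in\Sigma^n$ be the word whose $i$th letter
lists the $i$th binary digits of the fractional parts of the coordinates of
$x$. We use the expansions with infinitely many zeros.
A \textit{dyadic cube of level} $n\in\N$ is a closed cube
$2^{-n}(z+[0,1]^d)$ with $z\in\Z^d$.
Its \textit{$k$-children} are the $2^{dk}$ dyadic cubes of level $n+k$ inside
it. They are indexed by $\Sigma^k$ in the natural way.

An \textit{oracle} is a subset of $\N$.
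We write $\leT$ for Turing reducibility, $A'$ for the jump of $A$, and
$\Phi_0,\Phi_1,\dotsc$ for the Turing functionals.
In Turing reductions a point is identified with its sequence of digits.
A statement about $A$ holds \textit{on a cone} if there is an oracle $B$ such
that it holds for all $A\geT B$.
This is the meaning of ``for every sufficiently strong oracle.''
A real is \textit{r.e.~in} $A$ if it is the limit of an $A$-computable,
strictly increasing sequence of rationals.

\subsection{Algorithmic information theory}

We refer to \cite{C75,DH10} for the following material.
An \textit{$A$-computer} is a partial $A$-recursive function $V$ on binary
strings with prefix-free domain.
Let $H_V(\sigma)$ be the least length of a string $p$ with $V(p)=\sigma$.
We call $V$ \textit{$A$-optimal} if $H_V\le H_C+O(1)$ for every $A$-computer
$C$.
Fix an oracle machine $U$ such that $U^A$ is $A$-optimal for every $A$, and
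write $H^A$ for the \textit{program-size complexity} $H_{U^A}$.
Other finite objects are coded by strings.
The oracle is omitted when it is empty.

The conditional complexity of $\tau$ given the string $\sigma$ satisfies
\begin{equation}\label{chain}
  H^A(\tau)\le H^A(\sigma)+H^A(\tau\mid\sigma)+O(1).
\end{equation}
The function $2^{-H^A}$ is a \textit{universal probability}: if $r\ge0$ is
lower-computable in $A$ and $\sum_\sigma r(\sigma)<\infty$, then
$r\le C2^{-H^A}$ for some constant $C$.
The \textit{Kraft--Chaitin theorem} says that every $A$-computable sequence
$\{n_i\}$ in $\N$ with $\sum_i2^{-n_i}\le1$ is the sequence of lengths of an
$A$-computable sequence of pairwise incomparable strings.

If each of two objects can be computed from the other with a bounded amount of
advice, then their complexities differ by $O(1)$.
Thus $H^A(\rest{x}{n})$ changes only by $O(1)$ if $x$ is translated by a
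rational vector, or if $\rest{x}{n}$ is replaced by a dyadic cube of level $n$
containing $x$.
Likewise, the first $j$ digits of $\alpha\in(0,1)$ in a base $N\ge2$ have
complexity $H^A(\rest{\alpha}{\lceil j\log N\rceil})+O(1)$.

The next lemma is Chaitin's argument for $\Omega$, with general weights.

\begin{lemma}\label{chaitin}
Let $w$ be an $A$-computable decreasing function on $\N$ with
$0<w(n)\le2^{-n}$.
Let $V$ be $A$-optimal, and let $\alpha=\sum_{p\in\Dom V}w(\abs{p})$.
Then $A\oplus\alpha\eqT A'$, and there is $c$ such that
$H^A(\rest{\alpha}{\ell})\ge n-c$ whenever $2^{-\ell}\le w(n)$.
\end{lemma}

\begin{proof}
Enumerate $\Dom V$.
Once the partial sum exceeds $\alpha-w(n)$, all programs of length at most $n$
have appeared.
If $e$ enters $A'$ at stage $t$, then $H_V(t)\le e+O(1)$, so $A\oplus\alpha$
computes a bound for $t$ from $e$.
Hence $A'\leT A\oplus\alpha$.
The converse holds because $\alpha$ is r.e.~in $A$.
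In particular, $\alpha$ is an irrational number in $(0,1)$.
Given $\rest{\alpha}{\ell}$, we can therefore wait until the partial sum
exceeds $0.(\rest{\alpha}{\ell})$ and output the first string which $V$ has
not yet produced.
If $2^{-\ell}\le w(n)$, then $H_V$ of this string exceeds $n$.
\end{proof}

\subsection{Partial randomness}

For an $A$-optimal computer $V$ and $0<T\le1$, the number $\Omega_V(T)$ is
defined as in the introduction, and $\Omega_V=\Omega_V(1)$.
For $d=1$, the following notions go back to Tadaki \cite{T02} and to Calude,
Hay, and Stephan \cite{CHS11}.

\begin{definition}[strict $T$-randomness]
Let $T>0$.
A point $x\in\R^d$ is weakly Chaitin $T$-random in $A$ if
$H^A(\rest{x}{n})\ge Tn-O(1)$.
It is strictly $T$-random in $A$ if $H^A(\rest{x}{n})=Tn+O(1)$.
\qed
\end{definition}

Strictly $T$-random r.e.~reals were constructed in \cite{CHS11}.
We use the next theorem, for which see \cite[Theorems 2 and 4]{T10} and
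\cite[Theorem 3]{T13}.
We state it in relativized form.

\begin{theorem}[Tadaki]\label{strict}
Suppose that $0<T<1$ and that $A$ computes $T$.
For every $A$-optimal computer $V$, the real $\Omega_V(T)$ is r.e.~in $A$ and
strictly $T$-random in $A$.
\qed
\end{theorem}

\subsection{Winning sets and regular sets}

Let $c>0$, $0<\beta<1$, and $E\subset\R^d$.
The \textit{$(c,\beta)$-potential game} for $E$ is played by Alice and Bob.
Bob starts with a closed ball $I_0$.
After he has played $I_i$, Alice \textit{deletes} a countable, possibly empty,
family of closed balls $J$ with
\[
  \sum_J\rad(J)^c\le(\beta\rad(I_i))^c.
\]
Bob then plays a closed ball $I_{i+1}\subset I_i$ with
$\rad(I_{i+1})\ge\beta\rad(I_i)$.
All radii are positive.
Bob wins if his balls shrink to a point which lies neither in $E$ nor in a
deleted ball.
Otherwise Alice wins.

\begin{definition}[potential winning \cite{FSU18,BHNS}]
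Let $T\ge0$.
A set $E\subset\R^d$ is $T$-potential winning if Alice has a winning strategy
in the $(c,\beta)$-potential game for $E$ whenever $c>T$ and $0<\beta<1$.
\qed
\end{definition}

\begin{definition}[Ahlfors regularity]
Let $s>0$.
A nonempty compact set $K\subset\R^d$ is $s$-regular if it is the support of a
Borel measure $\mu$ such that, for some $C\ge1$,
\begin{equation}\label{regular}
  C^{-1}r^s\le\mu(\Ball(x,r))\le Cr^s\qquad(x\in K,\ 0<r\le1).
\end{equation}
The regularity dimension $\dimR S$ of $S\subset\R^d$ is the supremum of the
numbers $s$ for which $S$ has an $s$-regular subset.
\qed
\end{definition}

We take $\sup\emptyset=0$.
An $s$-regular set has Hausdorff dimension $s$.

\section{Previous results on $\Omega$ numbers and on winning sets}
\label{previous}

Tadaki \cite{T08} gave nine equivalent conditions for the partial randomness
of an r.e.~real.
We need the following part of his Theorems 4.3 and 4.6, again relativized.

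\begin{theorem}[Tadaki \cite{T08}]\label{tadaki}
Suppose that $0<T\le1$ and that $A$ computes $T$.
If $\alpha\in(0,1)$ is r.e.~in $A$ and weakly Chaitin $T$-random in $A$, then
$\alpha=\beta+r\,\Omega_{U^A}(T)$ for some rational $r>0$ and some $\beta\ge0$
which is r.e.~in $A$.
\qed
\end{theorem}

For $T=1$, the dependence on the oracle was studied by Downey, Hirschfeldt,
Miller, and Nies \cite{DHMN05}.
They showed that every universal prefix-free oracle machine has Turing
incomparable halting probabilities at some two oracles which differ only
finitely.
They also showed that every $2$-random real in $(0,1)$ is $\Omega_V$ for some
$A$ and some $A$-optimal $V$.
By relativization, for each $B$ almost every real in $(0,1)$ has this form
with $A\geT B$.
Conversely, a null set contains no $A$-random real for $A$ on a cone.
Together these facts give the characterization of measure one stated in the
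introduction.

On the side of games, the closest work is that of Badziahin, Harrap, Nesharim,
and Simmons \cite{BHNS}.
They identified the potential winning sets with the Cantor winning sets of
\cite{BH17}, and characterized the Borel ones by their intersections with
Ahlfors regular sets.
The connection with the older games is as follows; see
\cite[Section 1]{BHNS}.

\begin{theorem}[\cite{McM10,FSU18,BH17,BHNS}]\label{absolute}
For $E\subset\R$ the following conditions are equivalent:
$E$ is $0$-potential winning;
$E$ is absolute winning in the sense of McMullen;
$E$ is $1/2$-winning in the sense of Schmidt.
\qed
\end{theorem}

Examples of such sets are the badly approximable numbers \cite{Sch66,McM10}
and the numbers which are badly approximable by algebraic numbers of every
degree \cite{BNY22}.

Finally, the point-to-set principle of Lutz and Lutz \cite{LL18} expresses the
Hausdorff dimension of a set $S\subset\R^d$ as
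$\min_B\sup_{x\in S}\liminf_nH^B(\rest{x}{n})/n$, and the packing dimension in
the same way with $\limsup$.
These formulas ignore changes of order $o(n)$ in the complexity.
Such changes matter for winning sets, since sparse runs of zeros of unbounded
length already prevent a number from being badly approximable.

\section{New results on partial randomness and winning sets}
\label{new}

In this section and the next, $T$ is an arbitrary real with $0<T<d$.
The main result uses three more notions.

\begin{definition}[$(N,k)$-tree]
An $(N,k)$-tree is obtained by choosing a dyadic cube, then $N$ of its
$k$-children, then $N$ of the $k$-children of each of these, and so on.
Its limit set consists of the points to which its infinite branches shrink.
\qed
\end{definition}

\begin{definition}[deletion game]
Let $E\subset\R^d$, let $k\in\N^+$, and let $Q$ be a dyadic cube.
The game $G_k(E,Q)$ starts with $Q$ as the current cube.
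In each round Alice deletes at most $2^{Tk}$ of the $k$-children of the
current cube, and Bob chooses one of the others as the new current cube.
Alice wins if the cubes shrink to a point of $E$.
\qed
\end{definition}

We regard a strategy of Alice in this game as a map which assigns, to each
word $\sigma$ of length divisible by $k$, a subset of $\Sigma^k$ of size at
most $2^{Tk}$.
Here $\sigma$ lists the moves of Bob so far.

The next notion measures the complexity of the simplest blocks of a point, in
the spirit of the everywhere complex sequences of Durand, Levin, and Shen
\cite{DLS08}.

\begin{definition}[lower dimension of a point]
For $x\in\R^d$ and an oracle $B$, let
\[
  \dimL^B(x)=\liminf_{k\to\infty}\frac1k\,
  \min_{n\in\N}H^B(\rest{x}{n+k}\mid\rest{x}{n}).
\]
\end{definition}

\begin{theorem}[main result]\label{main}
Let $0<T<d$, and let $E$ be any subset of $\R^d$.
Then the following conditions are equivalent:
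\begin{enumerate}
\item The set $E$ is $T$-potential winning.
\item Some Borel subset of $E$ meets every $s$-regular set with $s>T$.
\item Some Borel subset of $E$ meets the limit set of every $(N,k)$-tree with
  $N>2^{Tk}$.
\item Alice has a winning strategy in $G_k(E,Q)$ for every $k\in\N^+$ and
  every dyadic cube $Q$.
\item For $A$ on a cone, $E$ contains every point which is strictly $T$-random
  in $A$.
\item For some oracle $B$, the set $E$ contains every point $x$ with
  $\dimL^B(x)>T$.
\end{enumerate}
If $d=1$, they are also equivalent to the following condition:
\begin{enumerate}
\setcounter{enumi}{6}
\item For $A$ on a cone, $E$ contains $q+\Omega_V(T)$ for every $q\in\Q$ and
  every $A$-optimal computer~$V$.
\end{enumerate}
\end{theorem}

For Borel sets, the equivalence of (i) and (ii) is in substance due to
\cite{BHNS}, and path [A] below adapts known game arguments.
We give it in full because we need arbitrary sets and the exact bound
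$2^{Tk}$ in (iv).
The new content is the equivalence with (v), (vi), and (vii).

\begin{proof}[Proof of Theorem \ref{main}]
We follow four paths of implications, using the results of
Section~\ref{proofs}.

[A] The implications
(i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) $\Rightarrow$ (i)
are Lemmas \ref{i-ii}, \ref{ii-iv}, and \ref{iv-i}.

[B] The implications (iv) $\Rightarrow$ (v) $\Rightarrow$ (iii):
Assume (iv).
Choose a winning strategy for each of the countably many games $G_k(E,Q)$.
Let $B$ compute $T$ and, uniformly, all these strategies.
Given $x\in\R^d$, let $z$ be the vector of the integer parts of its
coordinates, and let $D(k,\cdot)$ be the strategy chosen for
$G_k(E,z+[0,1]^d)$.
Bob can try to follow the digits of $x$, and he loses if he is never stopped.
Hence
\begin{equation}\label{caught}
  x\notin E\ \Longrightarrow\
  \forall\,k\in\N^+\ \ \exists\,n\in k\N\ \
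  \exists\,w\in D(k,\rest{x}{n})\quad \rest{x}{n+k}=(\rest{x}{n})w.
\end{equation}
By Theorem~\ref{avoid}, the right-hand side fails if $x$ is strictly
$T$-random in some $A\geT B$.
This proves (v).

Now assume that (v) holds for all $A\geT B$.
Then $E$ contains
\[
  S_B=\{x\mid x\text{ is strictly $T$-random in some }A\geT B\}.
\]
By Theorem~\ref{recover}, any such $A$ is computable from $x$.
So the quantifier over $A$ can be replaced by a quantifier over the indices
$e$ with $A=\Phi_e^x$, and $S_B$ is Borel.
Given an $(N,k)$-tree with $N>2^{Tk}$, apply Theorem~\ref{realize} to an
oracle which computes $B$, $T$, and the tree.
It shows that $S_B$ meets the limit set.
Thus (iii) holds.

[C] The implications (iv) $\Rightarrow$ (vi) $\Rightarrow$ (iii):
Assume (iv), take $B$ as at the start of [B], and let $x\notin E$.
The word $w$ in \eqref{caught} is determined by $\rest{x}{n}$, by $k$, and by
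its position in $D(k,\rest{x}{n})$.
So for each $k$ there is $n$ with
$H^B(\rest{x}{n+k}\mid\rest{x}{n})\le Tk+2\log k+O(1)$.
Therefore $\dimL^B(x)\le T$, which proves (vi).

Now assume (vi).
The set $\{x\mid\dimL^B(x)>T\}$ is a Borel subset of $E$.
Given an $(N,k)$-tree with $N>2^{Tk}$, choose $t$ with $T<t<(\log N)/k$.
By Theorem~\ref{realize}, the limit set contains a point $x$ which is strictly
$t$-random in some $A\geT B$.
By \eqref{chain}, uniformly in $n$ and $j$,
\[
  H^B(\rest{x}{n+j}\mid\rest{x}{n})
  \ge H^A(\rest{x}{n+j}\mid\rest{x}{n})-O(1)\ge tj-O(1).
\]
Hence $\dimL^B(x)\ge t>T$, and (iii) holds.

[D] The implications (v) $\Rightarrow$ (vii) $\Rightarrow$ (iii) for $d=1$:
In both (v) and (vii) we may assume that the base $B$ of the cone computes
$T$.
By Theorem~\ref{represent}, the numbers $q+\Omega_V(T)$ in (vii) then form the
set
\[
  O_B=\{\alpha\mid\text{for some $A\geT B$, $\alpha$ is both r.e.~in $A$ and
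  strictly $T$-random in $A$}\}.
\]
Since $O_B\subset S_B$, (v) implies (vii).
As in [B], the set $O_B$ is Borel by Theorem~\ref{recover}, and it meets all
the limit sets in (iii) by Theorem~\ref{realize}.
So (vii) implies (iii).
\end{proof}

In particular, each of the sets $O_B$ in [D] is itself $T$-potential winning,
and every $T$-potential winning subset of $\R$ contains one of them.
Passing to complements gives a point-to-set principle.

\begin{corollary}\label{pts}
Let $S\subset\R^d$ be Borel. Then
\[
  \dimR S=\min_B\,\sup_{x\in S}\dimL^B(x).
\]
Moreover, let $0<T<d$.
If $T<\dimR S$, then for $A$ on a cone $S$ contains a point which is strictly
$T$-random in $A$.
If $T\ge\dimR S$, then for $A$ on a cone it contains no such point.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to $E=\R^d\setminus S$.
Condition (ii) says that $\dimR S\le T$, and (vi) says that the supremum in
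the formula is at most $T$ for some $B$.
Both quantities lie in $[0,d]$, so the formula holds with an infimum.
The infimum is attained by the join of a minimizing sequence of oracles.
If $T\ge\dimR S$, then (v) holds.
If $T<\dimR S$, then (iii) fails, so $S$ contains the limit set of an
$(N,k)$-tree with $N>2^{Tk}$.
Theorem~\ref{realize} applies to every $A$ which computes $T$ and this tree.
\end{proof}

\begin{corollary}\label{schmidt}
A set $E\subset\R$ is absolute winning, or equivalently $1/2$-winning, if and
only if for $A$ on a cone it contains $q+\Omega_V(T)$ for all $q\in\Q$, all
rational $T\in(0,1)$, and all $A$-optimal computers $V$.
\end{corollary}

\begin{proof}
By definition, $E$ is $0$-potential winning if and only if it is $T$-potential
winning for all rational $T\in(0,1)$.
A countable intersection of cones contains a cone.
Now use Theorems \ref{absolute} and~\ref{main}.
\end{proof}

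\section{The completion of the proof of the main result}
\label{proofs}

We begin with the theorem on guessing.
Describing a correct guess by its position in a list of size $2^{Tk}$ costs
$Tk$ bits, which is no saving.
We show that a saving can nevertheless be made, either inside the block or at
its end.
The second rule in the proof adapts the idea of the ample excess lemma of
Miller and Yu \cite{MY08}.

\begin{theorem}\label{avoid}
Suppose that $A$ computes $T$, and let $b\in\N^+$.
For each $k\in\N^+$ and each word $\sigma$ of length divisible by $k$, let
$D(k,\sigma)\subset\Sigma^k$ have at most $b2^{Tk}$ elements.
Suppose that $A$ computes the list $D(k,\sigma)$ from $k$ and $\sigma$.
If $x$ is strictly $T$-random in $A$, then there is $k\in\N^+$ such that
\[
  \rest{x}{n+k}\ne(\rest{x}{n})w
  \qquad\text{for all $n\in k\N$ and all $w\in D(k,\rest{x}{n})$.}
\]
\end{theorem}

\begin{proof}
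Let $m=2^{-H^A}$, and choose $c$ such that every prefix $\tau$ of $x$
satisfies
\begin{equation}\label{twosided}
  2^{-T\abs{\tau}-c}\le m(\tau)\le2^{-T\abs{\tau}+c}.
\end{equation}
Let $j\in\N^+$, $M=4^j$, and $k=M^2$.
Below, $\sigma$ ranges over the words of length divisible by $k$, and $u$ over
the words of length at most $k$.
Put
\[
  \nu_\sigma(u)=\frac{\#\{w\in D(k,\sigma)\mid u\text{ is a prefix of }w\}}
  {b2^{Tk}}.
\]
The sum of $\nu_\sigma$ over a prefix-free set is at most $1$.
Using approximations of $T$, we declare each $u$ to be either \textit{heavy}
or \textit{light} for $\sigma$, computably in $A$, in such a way that
\[
  \nu_\sigma(u)>M2^{-T\abs{u}}\ \text{ if $u$ is heavy},\qquad
  \nu_\sigma(u)<2M2^{-T\abs{u}}\ \text{ if $u$ is light}.
\]
Let $r_j(\tau)$ be the total weight which a word $\tau$ receives under the
following two rules.
\begin{itemize}
\item[(a)] If $u$ is heavy for $\sigma$ and no proper prefix of $u$ is, then
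  $\sigma u$ receives $m(\sigma)\nu_\sigma(u)$.
\item[(b)] If $\abs{u}<k$ and $\nu_\sigma(u)>0$, then $m(\sigma u)$ is divided
  equally among the words $\sigma w$ such that $w\in D(k,\sigma)$ and $w$
  extends $u$.
\end{itemize}
Rule (a) distributes at most $\sum_\sigma m(\sigma)\le1$.
Rule (b) also distributes at most $1$, because each word has only one
decomposition $\sigma u$ with $\abs{u}<k$.
The functions $r_j$ are lower-computable in $A$, uniformly in $j$.
Applying the universality of $m$ to $\sum_j2^{-j}r_j$, we get a constant $C$
such that
\begin{equation}\label{univ}
  r_j(\tau)\le C2^jm(\tau)\qquad\text{for all $j$ and $\tau$.}
\end{equation}

Suppose that $x$ has a prefix $\sigma w$ with $w\in D(k,\sigma)$.
We claim that some prefix $\tau$ of $x$ satisfies
\begin{equation}\label{gain}
  r_j(\tau)\ge\frac{M}{2b}\,2^{-T\abs{\tau}-c}.
\end{equation}
If $w$ has a heavy prefix, let $u$ be the shortest one and let
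$\tau=\sigma u$.
By \eqref{twosided}, rule (a) gives $\tau$ at least
$2^{-T\abs{\sigma}-c}M2^{-T\abs{u}}$, and \eqref{gain} follows.
Otherwise let $\tau=\sigma w$.
Each of the $k$ proper prefixes $u$ of $w$ is light, and under rule (b) it
gives $\tau$ the weight
\[
  \frac{m(\sigma u)}{b2^{Tk}\nu_\sigma(u)}
  \ge\frac{2^{-T\abs{\sigma}-T\abs{u}-c}}{2bM\,2^{Tk-T\abs{u}}}
  =\frac{2^{-T\abs{\tau}-c}}{2bM}.
\]
Since $k=M^2$, we again obtain \eqref{gain}.

Now \eqref{twosided}, \eqref{univ}, and \eqref{gain} give
$2^j\le2bC2^{2c}$.
So if $j$ is large and $k=16^j$, then $x$ has no such prefix $\sigma w$.
\end{proof}

Next we recover the oracle from the point.
The first half of the proof extends the observation of \cite{CHS11} that a
strictly $T$-random real has only bounded runs of zeros
(see also \cite{T13}).
The second half is a form of the known fact that a bounded function which is
diagonally nonrecursive relative to $A$ computes $A$; compare \cite{J89}.

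\begin{theorem}\label{recover}
If $x\in\R^d$ is strictly $T$-random in $A$, then $A\leT x$.
More generally, $A\leT x$ whenever there are $\delta>0$, a constant $c$, and a
computable, strictly increasing sequence $\{\ell_e\}$ in $\N$ such that
\begin{equation}\label{growth}
  H^A(\rest{x}{\ell_e+k})\ge H^A(\rest{x}{\ell_e})+\delta k-c
  \qquad(e\in\N,\ k\in\N^+).
\end{equation}
\end{theorem}

\begin{proof}
The first statement is the case $\ell_e=e$, $\delta=T$ of the second.
Define $w_{e,k}\in\Sigma^k$ by
$\rest{x}{\ell_e+k}=(\rest{x}{\ell_e})w_{e,k}$.
The index $e$ can be computed from $\rest{x}{\ell_e}$.
So if $\Phi_e^A(k)$ halts with output $w_{e,k}$, then
\[
  H^A(\rest{x}{\ell_e+k})\le H^A(\rest{x}{\ell_e})+2\log k+O(1),
\]
with a constant independent of $e$ and $k$.
Fix $k$ so large that this contradicts \eqref{growth}.
Then $A$ belongs to the class
\[
  \mathcal{P}=\{Z\subset\N\mid\text{there is no $e$ such that $\Phi_e^Z(k)$
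  halts with output $w_{e,k}$}\},
\]
which is $\Pi^0_1$ relative to $x$.

We claim that $\mathcal{P}$ has fewer than $2^{dk}$ members.
Otherwise choose distinct members $Z_w$, one for each $w\in\Sigma^k$.
Finitely many oracle bits tell them apart, so there is $e$ with
$\Phi_e^{Z_w}(k)=w$ for all $w$.
For $w=w_{e,k}$ this contradicts $Z_w\in\mathcal{P}$.
Thus $A$ is an isolated member of a class which is $\Pi^0_1$ relative to $x$,
and therefore $A\leT x$.
\end{proof}

The following theorem supplies strictly $T$-random points.
It uses a generalized halting probability, with a different parameter, to
select a branch.

\begin{theorem}\label{realize}
Suppose that $A$ computes $T$ and an $(N,k)$-tree with $N>2^{Tk}$.
Then the limit set of the tree contains a point $x$ which is strictly
$T$-random in $A$.
If $d=1$, then $x$ can also be taken to be r.e.~in $A$.
\end{theorem}

\begin{proof}
Number the chosen children of each cube of the tree by $0,\dots,N-1$ in
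lexicographic order.
For $d=1$ this is the order from left to right.
Each string $v$ of $j$ digits in base $N$ then names a cube $Q_v$ of level
$n_0+jk$, where $n_0$ is the level of the root.
The oracle $A$ computes $v$ and $Q_v$ from each other.

Let $t=Tk/\log N$, so that $0<t<1$, and let $\alpha=\Omega_{U^A}(t)$.
Let $v_j$ consist of the first $j$ digits of $\alpha$ in base $N$, and let $x$
be the point to which the cubes $Q_{v_j}$ shrink.
By Theorem~\ref{strict},
\[
  H^A(\rest{x}{n_0+jk})=H^A(v_j)+O(1)=tj\log N+O(1)=Tjk+O(1).
\]
Since $k$ is fixed, it follows that $H^A(\rest{x}{n})=Tn+O(1)$ for all $n$.

Let $d=1$.
Since $\alpha$ is irrational, $x$ is the supremum of the left endpoints of the
intervals $Q_v$ for which the base-$N$ fraction $0.v$ is less than $\alpha$.
These strings $v$ can be enumerated by $A$, so $x$ is r.e.~in $A$.
\end{proof}

To return to halting probabilities we need a converse of
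Theorem~\ref{strict}.
It is a short step from Theorem~\ref{tadaki}: the upper bound on the
complexity allows us to absorb the summand $\beta$ into the computer.

\begin{theorem}\label{represent}
Suppose that $0<T<1$ and that $A$ computes $T$.
A real $\alpha$ is r.e.~in $A$ and strictly $T$-random in $A$ if and only if
$\alpha=q+\Omega_V(T)$ for some $q\in\Q$ and some $A$-optimal computer $V$.
\end{theorem}

\begin{proof}
The ``if'' part follows from Theorem~\ref{strict}.
For the converse we may assume that $0<\alpha<1$.
Note that $\alpha$ is irrational.
All computability in this proof is relative to $A$.

We first show that every computable, strictly increasing sequence of rationals
with limit $\alpha$ has a computable subsequence $\{a_i\}$ which is
\textit{$T$-convergent} in the sense of \cite{T08}, that is,
$\sum_i(a_{i+1}-a_i)^T<\infty$.
For a suitable integer $c$, the r.e.~set
$W=\{\sigma\mid H^A(\sigma)<T\abs{\sigma}+c\}$ contains all prefixes of
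$\alpha$.
It satisfies $\sum_{\sigma\in W}2^{-T\abs{\sigma}}\le2^c$.
By searching, we find a subsequence $\{a_i\}$ of positive terms with
$\rest{a_i}{n}\in W$ for all $n\le i$.
Let $n_i$ be the least $n$ with $\rest{a_i}{n}\ne\rest{a_{i+1}}{n}$, so that
$a_{i+1}-a_i<2^{1-n_i}$.
The strings $\tau_i=\rest{a_{i+1}}{n_i}$ are distinct, because $a_{i+1}$ is
the first term of the subsequence with prefix $\tau_i$.
If $n_i\le i$, then $\tau_i\in W$.
Hence
\[
  \sum_i(a_{i+1}-a_i)^T
  \le2^T\sum_{\sigma\in W}2^{-T\abs{\sigma}}+\sum_i2^{-Ti}<\infty.
\]

Now write $\alpha=\beta+r\,\Omega_{U^A}(T)$ as in Theorem~\ref{tadaki}, and
choose $L\in\N^+$ with $2^{-L/T}<r$.
Then $\alpha=\gamma+2^{-L/T}\Omega_{U^A}(T)$, where $\gamma$ is r.e.
Take computable, strictly increasing rational approximations of these two
summands, and apply the previous paragraph to their sum.
This gives a $T$-convergent computable, strictly increasing sequence $\{g_i\}$
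of rationals with limit $\gamma$.
Put $\theta=2^{-2/T}$ and $\kappa=1-(1-\theta)^T$.
After discarding finitely many terms, we have
$\sum_i(g_{i+1}-g_i)^T\le\kappa/2$.

We expand each difference $y_0=g_{i+1}-g_i$ as follows.
Given $y_j\in(0,1)$, search for $l_j\in\N^+$ with
$\theta y_j<2^{-l_j/T}<y_j$, and let $y_{j+1}=y_j-2^{-l_j/T}$.
Such an $l_j$ exists by the choice of $\theta$, and
$0<y_{j+1}<(1-\theta)y_j$.
Therefore
\[
  y_0=\sum_j2^{-l_j/T}
  \qquad\text{and}\qquad
  \sum_j2^{-l_j}\le\sum_jy_j^T\le y_0^T/\kappa.
\]
Collecting the numbers $l_j$ for all $i$, we obtain a computable list of
lengths $l$ with $\sum2^{-l/T}=\gamma-g_0$ and $\sum2^{-l}\le1/2$.
By the Kraft--Chaitin theorem, there is a computable list of pairwise
incomparable strings which have these lengths and begin with $1$.
Let $V$ output the empty string on each of them, and let $V(0^Lp)=U^A(p)$ for
$p\in\Dom U^A$.
Then $V$ is $A$-optimal and $\Omega_V(T)=\alpha-g_0$.
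\end{proof}

It remains to prove path [A].
The conditions in the next three lemmas are those of Theorem~\ref{main}.

\begin{lemma}\label{i-ii}
Condition \textup{(i)} implies condition \textup{(ii)}.
\end{lemma}

\begin{proof}
For each rational $c>T$ and each integer $k\ge3$, fix a winning strategy of
Alice in the $(c,2^{-k})$-potential game for $E$, and put $\rho_i=2^{-ki}$.
Consider the plays against this strategy in which $I_i$ has radius $\rho_i$
and center in $(\rho_i/2)\Z^d$.
Let $\Psi_i$ be the sum of $\rad(J)^c$ over the balls $J$ which meet $I_i$ and
were deleted before $I_i$ was played. Thus $\Psi_0=0$.
Call the play \textit{safe} if $\Psi_i\le\rho_{i+1}^c$ for all $i$.

The limit point of a safe play lies in no deleted ball, since such a ball
would keep $\Psi_i$ from tending to $0$.
So it lies in $E$.
For fixed $c$, $k$, and $I_0$, the safe plays are the infinite branches of a
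finitely branching tree, so their limit points form a compact set.
Let $F\subset E$ be the union of these countably many compact sets.

Let $K$ be $s$-regular with $s>T$, and let $C$ be as in \eqref{regular}.
Choose a rational $c\in(T,s)$ and then $k\ge3$ with
$C^{-2}20^{-s}2^{sk}\ge2^{ck+1}$.
We construct a safe play in which the center of each $I_i$ is within
$\rho_i/4$ of $K$.
Its limit point lies in $F\cap K$, as required.

Every point is within $\rho_i/4$ of the grid $(\rho_i/2)\Z^d$, so $I_0$ can be
chosen.
Suppose that $I_i$ has been played, and that $z\in K$ is within $\rho_i/4$ of
its center.
Let $Y$ be a maximal subset of $K\cap\Ball(z,\rho_i/4)$ whose points are at
least $5\rho_{i+1}$ apart.
The balls $\Ball(y,5\rho_{i+1})$ with $y\in Y$ cover
$K\cap\Ball(z,\rho_i/4)$, so \eqref{regular} gives $\#Y\ge2^{ck+1}$.
For each $y\in Y$ take a ball of radius $\rho_{i+1}$ whose center lies in
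$(\rho_{i+1}/2)\Z^d$ and is within $\rho_{i+1}/4$ of $y$.
These candidates for $I_{i+1}$ lie in $I_i$, and the distance between any two
of them exceeds $2\rho_{i+1}$.

Consider the deleted balls which meet $I_i$, including those in Alice's reply
to $I_i$.
The earlier ones contribute at most $\rho_{i+1}^c$ to the sum of $\rad(J)^c$,
and so do the new ones.
In particular each has radius at most $\rho_{i+1}$, and meets at most one
candidate.
Hence some candidate gives
\[
  \Psi_{i+1}\le2\rho_{i+1}^c/\#Y\le\rho_{i+2}^c.
\]
Bob plays this candidate.
\end{proof}

\begin{lemma}\label{ii-iv}
Condition \textup{(ii)} implies \textup{(iii)}, and condition \textup{(iii)}
implies \textup{(iv)}.
\end{lemma}

\begin{proof}
For the first implication it suffices to see that, for $N\ge2$, the limit set
$K$ of an $(N,k)$-tree is $s$-regular with $s=(\log N)/k$.
Let $\mu$ be the image on $K$ of the uniform measure on the branches.
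Given $x\in K$ and $0<r\le1$, let $j$ be the least depth at which the cubes of
the tree have side at most $r$.
The ball $\Ball(x,r)$ contains one of these cubes and meets a bounded number
of them.
So its measure is comparable to $N^{-j}$, which is comparable to $r^s$.

For the second implication, let $F\subset E$ be a Borel set as in (iii).
The game $G_k(F,Q)$ is determined, by Martin's theorem \cite{M75} that games
on the integers with Borel payoff are determined.
Suppose that Bob has a winning strategy.
At a position consistent with it where Alice is to move, consider the set of
children with which Bob answers some legal move of Alice.
This set has at least $N=\lfloor2^{Tk}\rfloor+1$ members, since otherwise
Alice could delete all of it.
Choose $N$ members, and for each of them a move of Alice which produces it.
Start at the initial position and repeat this from each resulting position.
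We obtain an $(N,k)$-tree, every branch of which comes from a play won by Bob.
Its limit set misses $F$, a contradiction.
So Alice has a winning strategy in $G_k(F,Q)$, and it also wins $G_k(E,Q)$.
\end{proof}

\begin{lemma}\label{iv-i}
Condition \textup{(iv)} implies condition \textup{(i)}.
\end{lemma}

\begin{proof}
Let $c>T$ and $0<\beta<1$.
Choose $k$ with $2^{-k}<\beta$ and $3^d2^{(T-c)k}\le\beta^{2c}$.
The rules of the potential game are unchanged if radii are replaced by side
lengths, which we denote by $\abs{I}$.
When Bob has played $I_0$, choose $n_0\in\N$ with $2^{-n_0}<\abs{I_0}$, and
put $\delta_j=2^{-n_0-jk}$.
Fix a winning strategy in $G_k(E,Q)$ for each dyadic cube $Q$ of level $n_0$.
Together these strategies assign to each dyadic cube $R$ of side $\delta_j$ a
set $D(R)$ of at most $2^{Tk}$ of its $k$-children.

For each $j\in\N$, Alice acts at the first turn $i$ with
$\abs{I_i}\le\delta_j$, if there is one.
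At that turn $\abs{I_i}>\beta\delta_j>\delta_{j+1}$, so different values of
$j$ belong to different turns.
The ball $I_i$ meets at most $3^d$ dyadic cubes $R$ of side $\delta_j$.
Alice deletes the members of $D(R)$ for all these $R$.
This is legal because
\[
  3^d2^{Tk}\delta_{j+1}^c\le(\beta^2\delta_j)^c\le(\beta\abs{I_i})^c.
\]
At the other turns she deletes nothing.

Suppose that Bob's balls shrink to a point $x$ which lies in no deleted ball.
Choose dyadic cubes $R_0\supset R_1\supset\dotsb$ which contain $x$, where
$R_j$ has side $\delta_j$.
Each $R_j$ meets all of Bob's balls, so the members of $D(R_j)$ were deleted,
and $R_{j+1}\notin D(R_j)$.
Thus the cubes $R_j$ form a play of $G_k(E,R_0)$ against Alice's winning
strategy, and $x\in E$.
\end{proof}

\section{Some results on $\Omega(T)$}
\label{omega}

We now apply the preceding results to the generalized halting probabilities
themselves.
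First, their Turing degree does not depend on the computer.

\begin{theorem}\label{jump}
Suppose that $0<T<1$ and that $A$ computes $T$.
Then $\Omega_V(T)\eqT A'$ for every $A$-optimal computer $V$.
\end{theorem}

\begin{proof}
By Theorems \ref{strict} and \ref{recover}, $\Omega_V(T)$ computes $A$.
Now apply Lemma~\ref{chaitin} with $w(n)=2^{-n/T}$.
\end{proof}

\begin{corollary}\label{operator}
Let $T\in(0,1)$ be computable.
The operator $A\mapsto\Omega_{U^A}(T)$ takes Turing equivalent oracles to
Turing equivalent reals.
Its range is Borel and contains an $s$-regular set for some $s>T$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{jump}.
By the same theorem, $\alpha$ is in the range if and only if
$\alpha=\Omega_{U^A}(T)$ for some $A\leT\alpha$, which is a Borel condition.
For every $A$, the range contains a real which is strictly $T$-random in $A$.
So its regularity dimension exceeds $T$ by Corollary~\ref{pts}.
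\end{proof}

One may ask where, between $\Omega(T)$ and $\Omega$, the equivalence with the
jump is lost.
The number $\Omega_V(T)$ is obtained from $\Omega_V$ by damping the weight of
a program of length $n$ by the factor $2^{-(1/T-1)n}$.
The next theorem shows that a computable monotone damping has the same effect
however slowly it tends to zero.

\begin{theorem}\label{damping}
Let $h\colon\N\to(0,1]$ be computable and nonincreasing, and suppose that
$\inf_nh(n+1)/h(n)>0$.
Put $\Omega_V[h]=\sum_{p\in\Dom V}2^{-\abs{p}}h(\abs{p})$.
Then the following conditions are equivalent:
\begin{enumerate}
\item $\lim_{n\to\infty}h(n)=0$.
\item $\Omega_V[h]\eqT A'$ for every oracle $A$ and every $A$-optimal computer
  $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w(n)=2^{-n}h(n)$ and $\alpha=\Omega_V[h]$.
If (i) fails, then $h$ is bounded away from zero, and Lemma~\ref{chaitin}
gives $H^A(\rest{\alpha}{\ell})\ge\ell-O(1)$.
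For $A=\emptyset'$ this says that $\alpha$ is $2$-random.
No $2$-random real computes $\emptyset'$ (see \cite{DH10}), so (ii) fails.

Assume (i).
By Lemma~\ref{chaitin} and Theorem~\ref{recover}, it suffices to verify
\eqref{growth} for $\alpha$.
Choose computable sequences $\{n_e\}$ and $\{\ell_e\}$ in $\N$ with
$h(n_{e+1})<h(n_e)/2$ and $\abs{\ell_e+\log w(n_e)}<1$.
Both are strictly increasing.
Let $p_0,p_1,\dotsc$ be an $A$-recursive enumeration of $\Dom V$ without
repetitions.
Choose rationals $a_i$, computably in $A$, with
\[
  \sum_{j<i}w(\abs{p_j})<a_i<\sum_{j\le i}w(\abs{p_j}).
\]
Let $M_e$ be the number of distinct strings $\rest{a_i}{\ell_e}$, $i\in\N$.
Over any stretch of indices in which this string changes twice, $a_i$
increases by more than $2^{-\ell_e}$.
Hence
\[
  M_e\le2+2\sum_i\min\{1,2^{\ell_e}(a_{i+1}-a_i)\}
  \le2+8\sum_{p\in\Dom V}\min\Bigl\{1,\frac{w(\abs{p})}{w(n_e)}\Bigr\}.
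\]
For each $n$ we have
\[
  \sum_e2^{-n_e}\min\Bigl\{1,\frac{w(n)}{w(n_e)}\Bigr\}
  \le\sum_{n_e\ge n}2^{-n_e}+2^{-n}\sum_{n_e<n}\frac{h(n)}{h(n_e)}
  \le4\cdot2^{-n}.
\]
It follows that $\sum_e2^{-n_e}M_e<\infty$.
So the function which gives the weight $2^{-n_e}$ to each of the strings
$\rest{a_i}{\ell_e}$ is summable, and it is lower-computable in $A$.
Since $\alpha$ is irrational, $\rest{\alpha}{\ell_e}$ is one of these strings.
Thus $H^A(\rest{\alpha}{\ell_e})\le n_e+O(1)$.

On the other hand, choose $L\in\N^+$ with $w(n+1)\ge2^{-L}w(n)$ for all $n$.
For $k\ge1$ we have
$2^{-(\ell_e+k)}\le w(n_e+\lfloor(k-1)/L\rfloor)$.
Lemma~\ref{chaitin} gives
$H^A(\rest{\alpha}{\ell_e+k})\ge n_e+k/L-O(1)$.
So \eqref{growth} holds with $\delta=1/L$.
\end{proof}

We end with a result in which no oracle occurs.
A set $P\subset\R^d$ is \textit{effectively closed} if its complement is the
union of an r.e.~family of open boxes with rational vertices.
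The correspondence principle of Hitchcock \cite{H05} implies that an
effectively closed set has Hausdorff dimension at least $T$ if it contains a
weakly Chaitin $T$-random point.
Adding the \textit{upper} bound $Tn+O(1)$ on the complexity of the point
forces the set to be larger.

\begin{theorem}\label{closed}
Let $T\in(0,d)$ be computable.
If an effectively closed set $P\subset\R^d$ contains a strictly $T$-random
point, then $P$ contains an $s$-regular set for some $s>T$.
In particular, if $T\in(0,1)$ is computable and $V$ is optimal, then every
effectively closed subset of $\R$ which contains $\Omega_V(T)$ has Hausdorff
dimension greater than $T$.
\end{theorem}

\begin{proof}
Let $x\in P$ be strictly $T$-random, and suppose that $P$ has no $s$-regular
subset with $s>T$.
Then the open set $E=\R^d\setminus P$ satisfies condition (ii) of
Theorem~\ref{main}, and hence condition (iv).
Let $Q$ be the cube of level $0$ given by the integer parts of the coordinates
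of $x$.
A winning strategy in $G_k(E,Q)$ forces the current cube to become disjoint
from $P$.
By K\"onig's lemma, it does so within a bounded number of rounds.

Choose a computable sequence of integers $N_k$ with
$2^{Tk}\le N_k\le3\cdot2^{Tk}$.
By compactness, the dyadic cubes which are disjoint from $P$ can be
effectively enumerated.
So, given $k$, we can find by search a strategy for finitely many rounds which
deletes at most $N_k$ children per round and forces the current cube to become
disjoint from $P$.
Let $D(k,\cdot)$ be this strategy, extended by the empty set in the later
rounds.
Theorem~\ref{avoid}, with $A=\emptyset$ and $b=3$, gives $k$ for which Bob can
follow the digits of $x$ against $D(k,\cdot)$ forever.
Then some cube containing $x$ is disjoint from $P$, a contradiction.
The last statement follows from Theorem~\ref{strict}.
\end{proof}

The threshold is exact, as the following example shows.

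\begin{corollary}\label{cantor}
Let $T\in(0,1)$ be computable.
The middle-third Cantor set contains $q+\Omega_V(T)$ for some $q\in\Q$ and
some optimal computer $V$ if and only if $T<\log_32$.
\end{corollary}

\begin{proof}
The Cantor set is effectively closed and has Hausdorff dimension $\log_32$, so
the condition is necessary by Theorems \ref{represent} and \ref{closed}.
Conversely, suppose that $t=T\log3<1$.
Double each binary digit of $\Omega_U(t)$ and read the result in base three.
This gives an r.e.~real in the Cantor set whose first $j$ ternary digits have
complexity $Tj\log3+O(1)$.
It is strictly $T$-random, and Theorem~\ref{represent} applies.
\end{proof}

\section{Concluding remarks}
\label{conclusion}

On a cone of oracles, the properties shared by all rational translates of the
numbers $\Omega_V(T)$ are described by Lebesgue measure when $T=1$, and by the
potential game with parameter $T$ when $0<T<1$.
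We leave two questions open.
The first concerns the base of the cone, which our proof obtains from Borel
determinacy.
For computable $T$, Theorem~\ref{closed} shows that a $T$-potential winning
set whose complement is effectively closed already contains all strictly
$T$-random points, with no oracle.
How strong an oracle is needed at the higher levels of the arithmetical
hierarchy?
The second concerns other games.
Corollary~\ref{schmidt} treats Schmidt's original game only for the parameter
$1/2$.
Is there a description by program-size complexity of the winning sets for
smaller parameters, or for the version of the absolute game in which Alice
deletes neighborhoods of hyperplanes?

\end{document}
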